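# Rewards based on payoffs alone select the socially best strategy in generic games on bounded-degree networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of institutional incentives usually assume that the institution knows the game and can tell who cooperates. Yet cooperation is only a proxy for social welfare. We ask whether an institution can pursue welfare while observing only the current payoffs.

We construct one memoryless scheme of bounded rewards for populations that imitate by the Fermi rule. It spreads the socially best strategy, meaning the one that pays most when everyone adopts it. It does so in every generic game of bounded interaction range, on every large connected network of bounded degree, and at every selection intensity. With $N$ individuals and mutation rate $\mu$, consider averages over $1/\mu$ or more generations, from any initial state. The scheme costs $O(\mu)$ per head and generation, and welfare falls short of the payoff of the socially best strategy by $O(1/N+1/\log(1/\mu))$. On networks of polynomial growth, such as lattices, the stationary shortfall is $O(\mu+e^{-\Omega(N)})$. In the Donation Game, even a fully informed institution loses order $\mu$.

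In a well-mixed population, by contrast, every anonymous memoryless payoff-based scheme has a constant shortfall for order $\sqrt{N/\log N}$ generations in some generic game, whatever its budget.

## 1 Introduction

Individuals who copy their more successful peers often end up behaving in a way that leaves everyone worse off. A much-studied remedy is an external institution that rewards cooperators or punishes defectors. The usual design problem is to reach a given level of cooperation at the least cost, in a well-mixed population [1, 2] or on a network [3].

Han, Duong and Perc [4] showed that promoting cooperation need not promote social welfare, which is the total payoff net of all costs. Nguyen et al. [5] therefore made welfare the institution's objective. They found that it calls for different incentives than cost or cooperation frequency do, and recommended that design should give it priority over these proxies. They also asked whether population structure increases or reduces the welfare gains from interference.

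Their schemes still depend on the proxy. The institution is told which behaviour is desirable, sees who displays it, and tunes the reward to a known payoff matrix. A tax authority, or the operator of a multi-agent system, may instead record what each agent earns without knowing what the agents do or which of their habits is socially valuable. We call such an institution *blind*, and ask two questions.

- **RQ1:** Can one blind scheme lead a population to the socially best strategy, whichever game is being played, at negligible cost?
- **RQ2:** Does the answer depend on population structure?

We study asynchronous Fermi imitation. The institution knows the network, the selection intensity, the range of the interactions and the scale of the payoffs. A game is *generic* if different strategies give different payoffs when adopted by everyone, and neighbours with different strategies never earn exactly the same. Our contributions are as follows.

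- We give a blind reward scheme that works for all generic games of bounded range on all large connected networks of bounded degree (Theorem 2). It covers any finite number of strategies, nonlinear multi-player games and every selection intensity. The time needed for a given accuracy does not depend on the population size.
- On networks of polynomial growth, its stationary welfare loss is $O(\mu+e^{-\Omega(N)})$ (Theorem 3). In a generic Donation Game on a large lattice, this is within a constant factor of the least loss that any institution can achieve.
- In well-mixed populations, no anonymous memoryless blind scheme works for all generic games in a time independent of the population size (Theorem 1).

Our benchmark is the welfare of the best population in which everyone behaves alike. This is the maximum over all states for the Donation Game, the Public Goods Game on regular networks, and the lattice Prisoner's Dilemma of [5]. In games where a mixed state does better, we guarantee only this benchmark.

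## 2 Literature review

For well-mixed populations, Han and Tran-Thanh [1] and Duong and Han [2] analysed the cost of incentives. Nguyen et al. [5, 6] carried out the corresponding welfare analysis for the Donation and Public Goods Games, optimising a single incentive level. On lattices, rewards triggered by global or neighbourhood counts of cooperators were compared by simulation in [3, 5]. Targeted control of evolutionary dynamics on general networks is studied in [7, 8, 9]. In all of these works the controller is given the desired strategy and observes who uses it.

Planners with limited information appear in Sandholm's theory of evolutionary implementation [10, 11], which is the closest in aim to this paper. There the planner does not know the agents' private preferences, but attaches prices to their actions according to the externalities those actions cause. Marden, Young and Pao [12] obtain efficient long-run outcomes in generic games from payoff information alone. They design the agents' learning rule, whereas we take imitation as given.

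Sharing payoffs among neighbours is a blind mechanism, and simulations show that it promotes cooperation in particular dilemmas [13, 14]. We know of no earlier blind incentive scheme with a welfare guarantee for imitation across all generic games.

Our proofs use several classical tools. These are the conservation of degree-weighted frequencies under neutral imitation [15], the variational principle for nonlinear electrical networks [16], and the Poisson construction of interacting particle systems [17].

## 3 Models and Methods

This section describes the model, defines the scheme, and derives the estimates used in Section 4.

### 3.1 Problem setup

The population is a connected simple graph on $N$ individuals. Individual $i$ has degree $d_i$, and $B(i,R)$ is the ball of radius $R$ around $i$. Put $v(R)=\max_i|B(i,R)|$. The well-mixed population is the complete graph.

There are $n\ge2$ strategies, and a state $x$ assigns a strategy $x_i$ to each individual. A set of individuals is *uniform* if they all use the same strategy. An edge is *discordant* if its ends use different strategies, and $D=D(x)$ is the number of such edges.

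#### Games

A *game of range* $r\ge1$ consists of payoffs $\pi_i(x)\in[0,1]$ with two properties. First, $\pi_i$ depends only on the strategies in $B(i,r)$. Second, if all of $B(i,r)$ uses $s$, then $\pi_i$ equals a number $w(s)$ that does not depend on $i$.

The game is *generic with gap* $\gamma>0$ if:

- **(G1)** $|w(s)-w(t)|\ge\gamma$ for all strategies $s\ne t$;
- **(G2)** in every state, the ends of a discordant edge have different payoffs.

The *socially best strategy* $s^*$ maximises $w$, and $w^*=w(s^*)$.

For example, a matrix $A$ defines a game of range one by $\pi_i=d_i^{-1}\sum_{j\sim i}A(x_i,x_j)$. Given a bound on the degrees, it is generic unless $A$ lies on one of finitely many hyperplanes. The following games are covered after an affine rescaling of payoffs into $[0,1]$.

- The Donation Game, with benefit $b$ and cost $c$, is generic for all but finitely many ratios $b/c$.
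- The Public Goods Game played in closed neighbourhoods has range two. It is generic for all but finitely many enhancement factors.
- The square-lattice Prisoner's Dilemma of [3, 5], with temptation $b\in(1,2]$, is generic unless $b\in\{3/2,2\}$.

#### Institutional incentives and social welfare

The institution adds an amount $\theta_i$ to each payoff, so that the fitness of $i$ is $f_i=\pi_i+\theta_i$. A reward of size $\theta$ costs $\theta/a$, where $0<a\le1$. A punishment of size $\theta$ costs $\theta/\hat a$, where $\hat a>0$. We exclude $a>1$, since rewards then create unbounded welfare by themselves [5]. Social welfare is

$$
SW(x)=\frac{\sum_i d_i\left(\pi_i+\theta_i-\theta_i^+/a-\theta_i^-/\hat a\right)}{\sum_i d_i}.
$$

The weights count interactions. On a regular network this is the welfare of a state in [5], taken per head.

Welfare never exceeds the weighted mean of the $\pi_i$. Hence $SW\le w^*$ under every scheme for matrix games with $A(s,t)+A(t,s)\le2w^*$ for all $s,t$. The same holds for the Public Goods Game on a regular network.

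A scheme is *blind* if the vector $\theta$ is a Borel function of the current payoff vector $\pi$, and this function commutes with the automorphisms of the network. Blind schemes are thus memoryless and anonymous. The function may depend on the network, on $r$ and on the parameters of the dynamics, but not on the game.

#### Evolutionary dynamics

Time is continuous, and one unit is a generation. At rate one, each individual $i$ looks at a uniformly chosen neighbour $j$ and copies its strategy with the Fermi probability

$$
\frac1{1+e^{-\beta(f_j-f_i)}}=\frac{1+h(f_j-f_i)}2,\qquad h(t)=\tanh(\beta t/2).
$$

Here $\beta>0$ is the selection intensity. At rate $\mu$, each individual also mutates to a uniformly chosen strategy. We write $\mathcal L$ and $\mathcal M$ for the imitation and mutation parts of the generator, and put

$$
SW_T=\frac1T\int_0^T\mathbb E\,SW(x(t))\,dt.
$$

For $\mu>0$, $SW_\infty$ denotes the mean welfare in the stationary distribution.

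### 3.2 The balancing scheme

An individual whose whole neighbourhood earns the same amount reveals the social value $w$ of its strategy. Other payoffs may reflect exploitation. The scheme leaves individuals of the first kind alone. It pays the others so that each has no net advantage over its neighbours on a common fitness scale.

> **Algorithm 1: the balancing scheme (BAL)**
>
> **Input:** the payoff vector $\pi$.
>
> **Step 1.** Call $i$ *settled* if $\pi$ is constant on $B(i,r)$.
>
> **Step 2.** Put $g_i=\pi_i$ for settled $i$. For the other individuals, solve
> $$\sum_{j\sim i}h(g_i-g_j)=0\qquad(i\text{ unsettled}).\tag{1}$$
> If nobody is settled, put $g\equiv0$.
>
> **Step 3.** Pay $\theta_i=1+g_i-\pi_i$ to each unsettled $i$, and nothing to the others.

Equations (1) are the critical point equations of $\sum_{\{i,j\}}\log\cosh(\beta(g_i-g_j)/2)$, summed over edges. If someone is settled, this function is strictly convex and coercive in the unknowns, so the solution exists and is unique. Truncating $g$ to $[0,1]$ does not increase the function, so $0\le g\le1$.

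Thus BAL is blind and uses only rewards, with $0\le\theta_i\le2$. The system (1) can be solved separately on each connected cluster of unsettled individuals. Since the scheme does not see strategies, it may pay defectors as well as cooperators.

We use two facts about generic games.

**(F1)** If $i$ is settled, then $B(i,r)$ is uniform by (G2), so $g_i=w(x_i)$. In particular, both ends of a discordant edge are unsettled, and on such an edge $f_j-f_i=g_j-g_i$.

**(F2)** If $B(i,2r)$ is uniform, then $i$ is settled. So every unsettled individual lies within distance $2r$ of a discordant edge.

### 3.3 Analytical calculation

In this subsection the game is generic and the scheme is BAL. Orient each edge $e=(i,j)$ arbitrarily. For a vector $u$, write $\nabla u=u_j-u_i$ and $\bar u=(u_i+u_j)/2$.

**Lemma 1.** *Let $\psi$ be any real function, let $u_i=\psi(w(x_i))$ and $z_i=u_i-\psi(g_i)$, and let $\omega_i>0$ be fixed weights. Then*

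$$
\mathcal L\sum_i\omega_id_iu_i=\sum_e\bar\omega\,\nabla\psi(g)\,h(\nabla g)-\sum_e\nabla\omega\left(\tfrac12\nabla u+\bar z\,h(\nabla g)\right).\tag{2}
$$

*Proof.* By (F1), along a discordant edge $i$ copies $j$ at rate $(1+h(\nabla g))/(2d_i)$, and $j$ copies $i$ at rate $(1-h(\nabla g))/(2d_j)$. The edge therefore contributes

$$
\nabla u\left(\bar\omega\,h(\nabla g)-\tfrac12\nabla\omega\right)
$$

to the left side. This formula also holds for the other edges, where $\nabla u=0$.

The vector $z$ vanishes at settled individuals, and (1) holds at all others. As $h$ is odd,

$$
\sum_e\nabla(\omega z)\,h(\nabla g)=\sum_i\omega_iz_i\sum_{j\sim i}h(g_i-g_j)=0.
$$

Now use $\nabla u=\nabla\psi(g)+\nabla z$ and $\nabla(\omega z)=\bar\omega\nabla z+\bar z\nabla\omega$. ∎

Taking $\omega\equiv1$ and $\psi(t)=t$ gives

$$
\mathcal L\sum_id_i\,w(x_i)=\sum_e\nabla g\;h(\nabla g)\ \ge0.\tag{3}
$$

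So imitation never lowers the expected social value of the strategies in use. This analogue of Fisher's fundamental theorem holds in every state, on every connected network and at every selection intensity.

The right side of (3) vanishes unless two different strategies both have settled users. We now add a correction that makes the drift strict. From here on, except in Section 4.1, we assume that

$$
\text{all degrees are at most }\Delta,\qquad\Delta\ge2,\qquad N\ge\Delta^{4r+1}.\tag{4}
$$

The letters $C$ and $\eta$ denote positive constants that depend only on $\Delta,r,n,\gamma,\beta,a$. They may change from line to line.

Since $v(R)<\Delta^{R+1}$, we can choose for each individual $p$ an individual $p'$ at distance exactly $4r+1$. The balls $B(p,2r)$ and $B(p',2r)$ are disjoint and are joined by an edge. Let $U_p$ be their union. Call $p$ *mixed* if $U_p$ is not uniform. Call $p$ *ready* if both balls are uniform and use different strategies.

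**Lemma 2.** *There is a function $H_p(x)\in[0,1]$, depending only on the strategies in $U_p$ and vanishing unless $p$ is mixed, such that*

$$
\mathcal LH_p\ge\eta\,\mathbf 1\{p\text{ mixed}\}-C\,\mathbf 1\{p\text{ ready}\}.
$$

*Proof.* Let $\ell$ be the least number of copying steps along edges inside $U_p$ that make $p$ ready. If $U_p$ is uniform, then $\ell=\infty$.

Otherwise $U_p$ contains a discordant edge. If $ij$ is discordant and $jk$ is not, then $jk$ becomes discordant when $j$ copies $i$. So in at most $|U_p|$ steps we can make an edge joining the two balls discordant. We then spread the strategy of each end over its own ball. Hence $\ell\le2|U_p|$.

By (F1), every copying step along a discordant edge has rate at least $q_0=(1-h(1))/(2\Delta)$. Put

$$
q=\frac{q_0}{1+2\Delta^{2r+1}},\qquad H_p=q^{\ell},
$$

with $q^\infty=0$. Strategies in $U_p$ change at total rate at most $|U_p|\le2\Delta^{2r+1}$. If $1\le\ell<\infty$, some step lowers $\ell$ by one, so

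$$
\mathcal LH_p\ge q_0q^{\ell-1}-|U_p|q^\ell\ge q^\ell\ge\eta.
$$

If $\ell=0$, then $\mathcal LH_p\ge-|U_p|$. If $\ell=\infty$, then $\mathcal LH_p\ge0$. ∎

We now fix the decreasing function

$$
\psi(t)=\min\left\{1,\frac{w^*-t}{\gamma}\right\}+\frac{w^*-t}{2n}.
$$

It satisfies $\psi(w^*)=0$, and $1\le\psi(w(s))\le1+1/(2n)$ for $s\neq s^*$.

Call weights $\omega_i\in(0,1]$ *$R$-smooth* if $|\nabla\log\omega|\le1/R$ on every edge. The weights $\omega\equiv1$ are $R$-smooth for all $R$. Define

$$
Y=\sum_i\omega_id_i\,\psi(w(x_i))-\varepsilon\sum_p\omega_pH_p,
$$

$$
D_\omega=\sum_{e\text{ discordant}}\bar\omega,\qquad\Omega=\sum_i\omega_id_i,\qquad\Omega_*=\sum_{i:\,x_i=s^*}\omega_id_i.
$$

**Lemma 3.** *There are positive constants $\varepsilon,\kappa,\lambda,\delta$ and an integer $R_0\ge2$, depending only on $\Delta,r,n,\gamma,\beta$, such that the following hold for all $R$-smooth weights with $R\ge R_0$.*

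1. *A change of strategy by $i$ changes $Y$ by at most $C\omega_i$. Also $\frac12(\Omega-\Omega_*)\le Y\le2(\Omega-\Omega_*)$.*
2. *$\mathcal LY\le-\kappa D_\omega$ and $\mathcal Le^{\lambda Y}\le-\lambda\kappa D_\omega e^{\lambda Y}$. Both remain true if each imitation probability is altered by at most $\delta$.*
3. *$\mathcal Me^{\lambda Y}\le\lambda\mu\left(\Omega_*-\frac{\Omega}{4n}\right)e^{\lambda Y}$.*

*Proof.* For $R\ge1$, weights at bounded distance from each other agree up to a constant factor.

(1) Each $i$ lies in boundedly many sets $U_p$, all with $p$ close to $i$. For small $\varepsilon$, a change at $i$ therefore alters $\varepsilon\sum_p\omega_pH_p$ by at most $\omega_i/(8n)$. This gives the first claim. The sum vanishes when everyone uses $s^*$. Changing individuals one at a time shows that it is at most $(\Omega-\Omega_*)/(8n)$, which gives the second claim.

(2) Each term of the first sum in (2) is at most $-\bar\omega\,|\nabla g|\,h(|\nabla g|)/(2n)$. If $p$ is ready, then $p$ and $p'$ are settled and $|g_p-g_{p'}|\ge\gamma$. Some edge on a shortest path between them then has $|\nabla g|\ge\gamma/(4r+1)$. Each edge arises in this way from boundedly many $p$. So the first sum is at most

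$$
-\eta\sum_p\omega_p\mathbf 1\{p\text{ ready}\}.
$$

An edge contributes to the second sum in (2) only if it has an unsettled end, and its contribution has absolute value at most $C\bar\omega/R$. By (F2), this sum has absolute value at most $CD_\omega/R$.

Both ends of a discordant edge are mixed, so $\sum_p\omega_p\mathbf 1\{p\text{ mixed}\}\ge\eta D_\omega$. We combine these bounds with Lemma 2, first taking $\varepsilon$ small and then $R_0$ large. This gives $\mathcal LY\le-3\kappa D_\omega$ for some $\kappa>0$.

Altering the imitation probabilities by $\delta$ changes $\mathcal LY$ by at most $C\delta D_\omega$. For small $\lambda$, part (1) and the inequality $e^t-1\le t+t^2$ for $|t|\le1$ give

$$
\mathcal Le^{\lambda Y}\le\lambda e^{\lambda Y}\left(\mathcal LY+C\lambda D_\omega\right).
$$

The claims follow for small $\delta$ and $\lambda$.

(3) The mean of $\psi(w(s))$ over the strategies is at most $(1-\frac1n)(1+\frac1{2n})\le1-\frac1{2n}$. A mutation at $i$ therefore changes $Y$, on average, by at most

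$$
\omega_id_i\left(\mathbf 1\{x_i=s^*\}-\frac1{2n}+\frac1{8n}\right).
$$

The quadratic term in $e^t-1\le t+t^2$ adds at most $C\lambda\omega_i$ to this bound, which is at most $\omega_i/(8n)$ for small $\lambda$. Now sum over $i$. ∎

Finally, we relate strategies to welfare. By (F2), at most $CD$ individuals are paid. Every discordant edge has an end that does not use $s^*$, and $\pi_i=w^*$ when all of $B(i,r)$ uses $s^*$. Hence

$$
\sum_i\frac{d_i\theta_i}{a}\le CD,\qquad SW(x)\ge w^*-\frac CN\,\#\{i:x_i\ne s^*\}.\tag{5}
$$

## 4 Results

We first show that blind institutions are slow in well-mixed populations. We then prove the guarantee for BAL on networks of bounded degree, and sharpen it on lattices.

### 4.1 Analytical results for well-mixed populations

**Theorem 1.** *Let $N$ exceed an absolute constant, and let $\beta>0$, $0<\mu\le1$ and $0<T\le\frac1{200}\sqrt{N/\log N}$. For every blind scheme on the well-mixed population, there are a two-strategy matrix game, generic with gap $1/25$, and a uniform initial state for which*

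$$
SW_T\le w^*-\frac1{150}.
$$

The rewards and punishments may be arbitrarily large. The difficulty is that a single payoff vector does not show whether donations are productive or wasteful.

*Proof.* We use two families of Donation Games, with a baseline $u\in[0.2,0.8]$ added to all payoffs:

$$
b_+=\frac3{20},\qquad b_-=\frac1{20},\qquad c_\pm=\frac1{10}-\frac{b_\pm}{N-1}.
$$

With $k$ cooperators, a defector earns $y_k=u+b_\pm k/(N-1)$ and a cooperator earns $y_k-1/10$. All these games are generic with gap $1/25$. Cooperation is socially best in the $+$ family, and defection is socially best in the $-$ family.

By anonymity, $k$ is a birth–death chain. Its rates $p_k^{\uparrow},p_k^{\downarrow}$ are at most $2N$, and are positive for $0<k<N$. As the scheme is blind,

$$
\log(p_k^\uparrow/p_k^\downarrow)=\xi_k(y_k)
$$

for Borel functions $\xi_k$ that are the same in both families. Suppose the conclusion fails for all these games. Let $J$ be the set of integers in $(N/3,2N/3)$.

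**Step 1: the chain must cross $J$ quickly.** In a $+$ game, start at $k=0$, and let $\tau$ be the first time that $k\ge2N/3$. Welfare is always at most $w^*$, and before $\tau$ it is at most $w^*-1/75$. Hence $\mathbb P(\tau>T)<1/2$. The chain passes through every intermediate state, so the same bound holds from every starting state. It follows that $\mathbb E\tau\le2T$.

The mean time to go from $j$ to $j+1$ is $\sum_{i\le j}(p_i^\uparrow)^{-1}\prod_{k=i+1}^jp_k^\downarrow/p_k^\uparrow$. We sum this over $j$, and argue symmetrically for the $-$ games, starting at $k=N$. This gives

$$
\sum_{I\subseteq J}\exp\Big(\mp\sum_{k\in I}\xi_k(y_k)\Big)\le4NT\qquad\text{in every }\pm\text{ game},\tag{6}
$$

where $I$ runs over nonempty intervals of integers.

Each $y\in[0.35,0.8]$ occurs as $y_k$ in a game of either family. Taking $I=\{k\}$ in (6) shows that $|\xi_k(y)|\le\Lambda:=\log(4N^2)$ for these $y$ and all $k\in J$.

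**Step 2: the families look alike on short intervals.** Put $m=\lfloor\sqrt{(N-1)/\Lambda}\rfloor$. Let $I\subseteq J$ be an interval with first element $k_0$ and $|I|\le m$. Parametrise the games by $y=y_{k_0}\in[0.4,0.6]$. The inner sum in (6) becomes

$$
X_\pm(y)=\sum_{k\in I}\xi_k\Big(y+b_\pm\frac{k-k_0}{N-1}\Big).
$$

All arguments lie in $[0.35,0.8]$, and the two shifts differ by at most $m/(10(N-1))$. So the averages of $X_+$ and $X_-$ over $[0.4,0.6]$ differ by at most

$$
m\cdot5\cdot2\Lambda\cdot\frac m{10(N-1)}\le1.
$$

By Jensen's inequality, the average of $e^{-X_+}+e^{X_-}$ is at least $2e^{-1/2}>1$.

**Step 3: summing over intervals.** Integrate both inequalities (6) over $u\in[0.2,0.8]$ and add them. By Step 2, each interval with $|I|\le m$ contributes at least $0.2$ to the left side. For large $N$ there are at least $mN/4$ such intervals. Thus $mN/20\le4.8\,NT$, that is, $T\ge m/96$. Since $m\sim\sqrt{N/(2\log N)}$, this contradicts the assumption on $T$. ∎

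**Remark.** Theorem 1 concerns speed, and does not exclude success in the very long run. Put $\chi_k=(3k-N-1)/N$, and give individual $i$ the fitness $\chi_k\pi_i$, where $k$ individuals in all have payoff $\pi_i$. This scheme is blind. Summing over $1\le k\le N-1$, we have $\sum_k\chi_k(N-k)=0$ and $\sum_k\chi_k=(N-1)(N-2)/(2N)$. In a generic matrix game, the product formula for fixation probabilities [2, 5] then shows that their ratio for strategies $s$ and $t$ is

$$
\exp\Big(\beta\,\frac{(N-1)(N-2)}{2N}\,\big(w(s)-w(t)\big)\Big).
$$

### 4.2 Analytical results for structured populations

**Theorem 2.** *Consider a connected network satisfying (4), and a game of range $r$ with $n$ strategies that is generic with gap $\gamma$. Let $\beta>0$ and $0<a\le1$. Under BAL the following hold, with constants depending only on $\Delta,r,n,\gamma,\beta,a$.*

*(a) Let $\mu=0$. Suppose that only two strategies are present initially, and that $k$ individuals use the one with the larger value of $w$. This strategy fixes with probability at least $1-e^{-\eta k}$. The expected total cost is at most $C(N-k)$.*

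*(b) Let $0<\mu\le1/2$ and $T\ge1/\mu$. From every initial state, the expected cost up to time $T$ is at most $C\mu NT$, and*

$$
SW_T\ \ge\ w^*-C\left(\frac1N+\frac1{\log(1/\mu)}\right).
$$

Given a target accuracy, one can therefore fix $\mu$ and $T=1/\mu$ so that BAL meets the target on all sufficiently large connected networks of degree at most $\Delta$. By Theorem 1, no blind scheme has this property on complete graphs.

Throughout the proof, $\omega\equiv1$.

*Proof of (a).* The scheme does not depend on the strategy set, so we may restrict the game to the two strategies present. Call them $s^*$ and $s$. Let $Y_s$ be the value of $Y$ when everyone uses $s$.

By Lemma 3, $Y\ge0$ and $\mathcal LY\le-\kappa D$. Hence

$$
\kappa\,\mathbb E\int_0^\infty D\,dt\le Y(x(0))\le2\Delta(N-k).
$$

So a uniform state is reached almost surely, and (5) gives the cost bound.

Also $Y(x(0))\le Y_s-k$, and $e^{\lambda Y}$ is a supermartingale. By optional stopping, $s$ fixes with probability at most $e^{-\lambda k}$. ∎

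*Proof of (b).* We show that imitation makes only $O(1)$ changes per mutation on average. A mutation to $s^*$ inside a large inferior region causes many more changes than that, so such regions must be rare.

**Step 1: discordant edges are rare.** Lemma 3 gives $0\le Y\le CN$ and $(\mathcal L+\mathcal M)Y\le-\kappa D+C\mu N$. Therefore

$$
\mathbb E\int_0^{t}D\,dt'\le CN(1+\mu t)\qquad(t\ge0).\tag{7}
$$

With (5), this proves the cost bound. Imitation changes strategies at total rate at most $2D$. So the right side of (7), with a larger $C$, also bounds the expected number of such changes up to time $t$.

**Step 2: trials.** Define $\eta_0>0$ by $e^{-\lambda}=1-4\eta_0$. We will choose large integer constants $C_1,C_2,C_3$, in this order. Put

$$
K=\min\left\{N-1,\ \left\lfloor\frac{\log(1/\mu)}{C_3}\right\rfloor\right\},\quad t_0=C_1K,\quad R=C_2K,\quad R_1=K+4r+1.
$$

If $K=0$, the welfare bound is trivial for large $C$. So assume $K\ge1$.

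A *trial* starts at $(p,t)$ when $p$ mutates to $s^*$ at time $t$ and, just before, all of $B(p,R)$ used one strategy $s\ne s^*$. The trial is *disturbed* if either of the following occurs during $(t,t+t_0]$.

- There is a mutation in $B(p,2R)$.
- At increasing times, $i_1$ looks at $i_0$, then $i_2$ looks at $i_1$, and so on up to some $i_m\in B(p,R_1)$, where $m=R-R_1$.

The expected number of such chains ending at a given individual is $t_0^m/m!$. The second event thus has probability at most $\Delta^{R_1+1}(et_0/m)^m$, which is at most $\eta_0$ when $C_2$ is large. The first has probability at most

$$
\mu\,t_0\,v(2R)\le e^{-C_3K}C_1K\,\Delta^{2C_2K+1}\le\eta_0\tag{8}
$$

when $C_3$ is large.

Let $Z$ be the set of individuals whose current strategy descends by copying from the mutant. Let $\tilde x$ be the state with $s^*$ on $Z$ and $s$ everywhere else. Follow $\tilde x$ through the imitation steps until the first time $\sigma$ at which one of the following holds:

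- $Z$ has changed $K$ times;
- $Z$ is empty;
- the trial is disturbed;
- the time $t+t_0$ is reached.

A mutation at time $\sigma$ is not applied to $\tilde x$. Before $\sigma$, we have $Z\subseteq B(p,K-1)$. Also, no strategy inherited from outside $B(p,R)$ has reached $B(p,R_1)$. Hence $x=\tilde x$ on $B(p,R_1)$.

**Step 3: a trial succeeds with probability at least $\eta_0$.** Before $\sigma$, the payoffs in $x$ and $\tilde x$ agree on $B(p,K+3r+1)$. The two states therefore have the same settled individuals in $B(p,K+2r+1)$. By (F2), these include everyone at distance exactly $K+2r+1$ from $p$. Uniqueness for (1) on this ball shows that $g$ is the same there in both states. (If nobody lies at that distance, then $x=\tilde x$.)

Until $\sigma$, the state $\tilde x$ thus evolves with the imitation rates of BAL in state $\tilde x$, and Lemma 3(2) applies to it. As in part (a), $Z$ is empty at time $\sigma$ with probability at most $e^{-\lambda}=1-4\eta_0$.

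Before $\sigma$ we have $1\le|Z|\le K<N$, so $D(\tilde x)\ge1$. The value $Y(\tilde x)$ moves by at most $CK$ in total. Hence $\kappa\,\mathbb E(\sigma-t)\le CK$, and $\mathbb P(\sigma=t+t_0)\le\eta_0$ when $C_1$ is large.

Call the trial *successful* if it is undisturbed throughout $(t,t+t_0]$ and $Z$ has changed $K$ times at $\sigma$. Given the past at time $t$, this has probability at least $4\eta_0-3\eta_0=\eta_0$.

**Step 4: counting changes.** A successful trial accounts for $K$ changes by imitation, all in $B(p,R)$ during $(t,t+t_0]$. Two successful trials cannot share a change, since the later trial would then disturb the earlier one.

Let $Q(x)$ be the number of $p$ for which $B(p,R)$ is uniform with a strategy other than $s^*$. Trials start at rate $\mu Q/n$. By Steps 1 and 3,

$$
\eta_0K\,\frac\mu n\,\mathbb E\int_0^TQ\,dt\le CN\big(1+\mu(T+t_0)\big)\le C\mu NT.
$$

The time average of $\mathbb EQ/N$ is therefore at most $C/K$.

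At most $v(R)D$ individuals $p$ have a non-uniform ball $B(p,R)$. By (7) and (8), their time-averaged expected fraction is at most $C\mu v(R)\le C/K$. All remaining individuals use $s^*$. By (5), $SW_T\ge w^*-C/K$, which is the claimed bound. ∎

### 4.3 The optimal order of welfare loss on lattices

A network has *growth exponent at most* $\alpha$ if $v(R)\le(R+1)^\alpha$ for all integers $R\ge1$. Square lattices of every size satisfy this with $\alpha=3$. Lattices of any fixed dimension satisfy it for some $\alpha$.

**Theorem 3.** *In the setting of Theorem 2, suppose also that the growth exponent is at most $\alpha$, and let $0<\mu\le1/2$. In the stationary distribution under BAL, every individual $p$ satisfies*

$$
\mathbb P(x_p\ne s^*)\le C(\mu+e^{-\eta N}),
$$

*and hence*

$$
SW_\infty\ge w^*-C(\mu+e^{-\eta N}).
$$

*The constants may now also depend on $\alpha$.*

*Proof.* Fix $p$ and an integer $R\ge R_0$, and take $\omega_i=e^{-\operatorname{dist}(p,i)/R}$. The growth bound gives $1\le\Omega\le R^C$. It also gives a constant $C_4$ such that the individuals outside $B(p,C_4R\log R)$ contribute less than $1/(8n)$ to $\Omega$.

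Suppose that $\mu\le R^{-C_5}$ for a large constant $C_5$. We claim that

$$
(\mathcal L+\mathcal M)e^{\lambda Y}\le-\eta\,e^{\lambda Y}(D_\omega+\mu\Omega)+C\mu\Omega.\tag{9}
$$

By Lemma 3, the left side is at most

$$
\lambda e^{\lambda Y}\Big(-\kappa D_\omega-\frac{\mu\Omega}{4n}+\mu\Omega_*\Big).
$$

It remains to absorb the term $\mu\Omega_*$.

**Case 1:** $\Omega_*\le\Omega/(8n)$. Then half of the second term absorbs it.

**Case 2:** $\Omega-\Omega_*\le1$. Then $Y\le2$, so $e^{\lambda Y}\mu\Omega_*\le C\mu\Omega$.

**Case 3:** neither of these holds. Then $B(p,C_4R\log R)$ contains both a user of $s^*$ and a user of another strategy. It therefore contains a discordant edge, so $D_\omega\ge R^{-C_4}$. For large $C_5$, this gives $\mu\Omega_*\le\kappa D_\omega/2$.

This proves (9). Its left side has stationary mean zero, so

$$
\mathbb E\big[e^{\lambda Y}D_\omega\big]\le C\mu R^C,\qquad\mathbb E\,e^{\lambda Y}\le C.\tag{10}
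$$

Let $\rho$ be the distance from $p$ to the nearest user of $s^*$, with $\rho=\infty$ if there is none. If $\rho\ge R$, then at least $\min(R,N)$ individuals of weight at least $1/e$ do not use $s^*$. By Lemma 3(1), this gives $Y\ge\min(R,N)/(2e)$. If $1\le\rho<2R$, then $D_\omega\ge e^{-2}$. A finite $\rho$ is less than $N$, and $Y\ge0$ always. So (10) yields

$$
\begin{aligned}
\mathbb P(1\le\rho<R_0)&\le C\mu,\\
\mathbb P(R\le\rho<2R)&\le C\mu R^Ce^{-\eta R},\\
\mathbb P(\rho\ge R)&\le Ce^{-\eta\min(R,N)}.
\end{aligned}
$$

Let $R_*$ be the first number of the form $2^jR_0$ with $e^{-\eta R_*}\le\mu$. Then $R_*\le C\log(1/\mu)$. So the condition $\mu\le R^{-C_5}$ holds for all $R\le R_*$ once $\mu$ is below a constant. For larger $\mu$ the theorem is trivial.

Add the first bound, the second for $R=R_0,2R_0,\dots,R_*/2$, and the third for $R=R_*$. This gives $\mathbb P(\rho\ge1)\le C(\mu+e^{-\eta N})$. The welfare bound follows from (5). ∎

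#### Comparison with a fully informed institution

The order $\mu$ cannot be improved. Consider any scheme, even one that knows the game and the whole history of strategies. An individual leaves $s^*$ at rate at least $\mu/2$, and returns to it at rate at most $2$. Its long-run probability of not using $s^*$ is therefore at least $\mu/(4+\mu)\ge\mu/5$.

In the Donation Game with $b>c$, every scheme thus loses at least $(b-c)\mu/5$ in the long run. If this game is generic and is played on a lattice with $N\ge C\log(1/\mu)$, then BAL loses at most a constant multiple of that amount.

### 4.4 Robustness

The proofs of Theorems 2 and 3 need only that the imitation probabilities along discordant edges are within $\delta$ of those prescribed by BAL, as in Lemma 3(2). Both theorems therefore survive any state-dependent perturbation of this size. In particular, the institution needs to know $\beta$ only approximately.

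Small observation errors are also harmless. Suppose that unequal payoffs of neighbours always differ by more than $4\zeta$. Suppose that at each revision the payoffs are observed with fresh random errors of size at most $\zeta$, and are clipped to $[0,1]$.

Comparing observed differences along edges with $2\zeta$ then identifies the settled individuals exactly. At unsettled individuals, the difference of two solutions of (1) is harmonic for some positive edge weights, because $h$ is strictly increasing. By the maximum principle, $g$ moves by at most $\zeta$. Each fitness then moves by at most $2\zeta$, and each imitation probability by at most $\beta\zeta$. Both theorems hold whenever $\zeta\le\delta/\beta$.

## 5 Conclusions and Future Work

On a large connected network of bounded degree, an institution does not have to identify cooperators or know the game in order to spread the socially best strategy. For generic games of bounded range, one scheme of bounded rewards does this from the current payoffs, at a cost per head that vanishes with the mutation rate. In a well-mixed population, every blind scheme needs a time that grows with $N$ in some generic game.

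This gives one answer to the question of Nguyen et al. [5] about population structure. On a network, uniform patches of different strategies can exist side by side. Their payoffs show what each strategy would yield if everyone adopted it, and the institution can act on that comparison.

The results have limits. They concern asynchronous Fermi imitation, and not the deterministic imitate-the-best rule also used in [3, 5]. The constants, which come from Lemma 2, are far too large to guide the choice of parameters in a simulation.

Three questions remain open. The first is whether the loss $O(\mu+e^{-\Omega(N)})$ holds on all networks of bounded degree. The second is whether the guarantee extends to sparse networks with unbounded degrees, such as scale-free networks. The third is how much more a blind institution can achieve in games where a mixture of strategies yields higher welfare than any single strategy.
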